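# Two-Target Algorithms and the Minimax Regret of Bandits with Many Arms

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the stochastic bandit with $K$ arms, rewards in $[0,1]$ and a known horizon $n$, when $K$ and $n/K$ both tend to infinity. If the best mean $\theta^*\in(0,1)$ is fixed and known, we prove that the minimax regret is equivalent to $\kappa\sqrt{\theta^*(1-\theta^*)Kn}$, with an explicit constant $\kappa=0.9025\ldots$ The same holds for an infinite-armed bandit of which it is only known that a fraction $1/K$ of the arms reach $\theta^*$. If the best mean is unknown, the minimax regret eventually lies between $0.451\sqrt{Kn}$ and $0.521\sqrt{Kn}$; we do not determine the exact constant in this case. Finally, we show that an oblivious adversary can force a regret of $0.523\sqrt{Kn}$. Thus, in this regime, i.i.d. rewards are not the worst case of the bandit problem, even to first order.

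## 1 Introduction

**Motivation.** Bonald and Proutière [5] found the exact first-order regret of the infinite-armed Bernoulli bandit of Berry et al. [4]. Their two-target algorithm examines one arm at a time and keeps the first arm that meets two targets. It needs a known distribution of the means whose support contains 1, so that good arms almost never fail.

For the classical problem, with $K$ noisy arms and no prior, the minimax regret is of order $\sqrt{Kn}$ but the constant is not known. We show that examining one arm at a time is also an effective approach to this problem when $K$ is large.

**Related work.** The order $\sqrt{Kn}$ is due to Auer et al. [2] and to Audibert and Bubeck [1]. The standard lower bounds have constants $1/20$ [2] and about $0.14$ [7]. The best published upper bound that we know of is $\sqrt{2Kn}$ [14]. These bounds apply to both stochastic and adversarial rewards, and the lower bounds use i.i.d. instances. With full information, i.i.d. instances do give the optimal adversarial constant as the number of actions grows [7]. The constant for two arms has been studied since Vogel [15]; see Kolnogorov [12].

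Bandits with a known best mean are studied in [6]. For bandits with many optimal arms, the order of the regret is obtained in [16, 11, 17]. Chan and Hu [8] extend [5] beyond Bernoulli rewards, still for good arms with vanishing losses.

We borrow several tools. Restarting a one-sided sequential test on fresh arms comes from quickest search [13, 9]. Bayati et al. [3] use Lundberg's inequality to bound the survival probability of a good arm. Our Lemma 2 is a pathwise form of the change-of-measure argument of [10].

**Our contribution.** Let $x_0=1.2564\ldots$ be the positive root of $e^x=1+2x$, and let
$$\kappa=\sqrt{2/x_0}\,(1-e^{-x_0})=0.9025\ldots$$
We prove the following for rewards in $[0,1]$ and a known horizon, as $K\to+\infty$ and $n/K\to+\infty$ at arbitrary rates.

1. For a fixed, known best mean $\theta^*\in(0,1)$, the minimax regret is equivalent to $\kappa\sqrt{\theta^*(1-\theta^*)Kn}$ (Proposition 1 and Theorem 1). This also gives a distribution-free counterpart of [5] in which the best arms are noisy.
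2. For an unknown best mean, the minimax regret is eventually between $0.451\sqrt{Kn}$ and $0.521\sqrt{Kn}$ (Theorem 1 and Proposition 2). The ratio of the two bounds falls from about 10 to less than 1.16.
3. Against an oblivious adversary, the minimax regret is eventually at least $0.523\sqrt{Kn}$ (Theorem 2). Hence no lower bound based on i.i.d. instances can give the adversarial constant.

## 2 Model

There are $K$ arms. The rewards of arm $i$ are i.i.d. in $[0,1]$ with mean $\theta_i$, and $\theta^*=\max_i\theta_i$. At time $t$, a possibly randomized algorithm selects an arm $I_t$ and observes its reward $X_t$. The regret is
$$R_n=n\theta^*-\sum_{t=1}^nX_t.$$
The algorithm knows $K$ and $n$. We write $\sup E(R_n)$ for its worst-case regret over the class of instances under discussion.

In the *infinite-armed model*, the reward distributions of new arms are drawn independently from an unknown law. A new arm has mean at least $\theta^*$ with probability at least $1/K$, and $R_n$ is defined as above. Any algorithm for this model can be run on $K$ arms: whenever it asks for a new arm, draw one uniformly at random, with replacement.

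Unless stated otherwise, limits are taken as $K\to+\infty$ and $n/K\to+\infty$. Means are measured in the unit
$$\delta=\sigma\sqrt{K/n},$$
and regrets in the unit $n\delta=\sigma\sqrt{Kn}$. We take $\sigma^2=\theta^*(1-\theta^*)$ in Section 4 and $\sigma=1/2$ in Sections 5 and 6.

## 3 Preliminary results

Our algorithms have an integer parameter $h\ge4$. Let $\varepsilon=1/h$ and $m=\lceil nK^{-1/3}\rceil$, so that $m=o(n)$.

A *test at level* $c\le2$ draws a random arm and plays it repeatedly. Let $W_s$ be the sum of the first $s$ rewards of the test, minus $cs$. The test *fails* and ends as soon as $W_s<-h$. If this does not occur within $2m$ plays, the test *passes* and returns, as an estimate of the mean, the average of its last $m$ rewards.

**Lemma 1** *A test at level $c$ has the following properties.*

*(i) At every stage of the test, $W_s\ge-(h+2)$.*

*(ii) Its mean duration is non-increasing in $c$. With $K$ arms and $c>\theta^*$, it is at most $(h+2)/(c-\theta^*)$.*

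*(iii) If $c=\theta^*-y$ with $y>0$, an arm of mean at least $\theta^*$ passes with probability at least $1-e^{-\lambda h}$, where $\lambda=8y$. For fixed $\theta^*\in(0,1)$ and $y\to0$, one may take $\lambda\sim2y/(\theta^*(1-\theta^*))$.*

*Proof.* One play decreases $W_s$ by at most 2, which gives (i). For given rewards, the duration is non-increasing in $c$. The bound in (ii) follows from (i) and Wald's identity.

For (iii), convexity gives $E(e^{-\lambda X})\le1-\theta^*+\theta^*e^{-\lambda}$ for a reward $X$ of the arm. Thus $e^{-\lambda W_s}$ is a supermartingale whenever
$$\lambda\theta^*+\ln(1-\theta^*+\theta^*e^{-\lambda})\le\lambda y.$$
In that case the maximal inequality bounds the failure probability by $e^{-\lambda h}$. The left-hand side is at most $\lambda^2/8$ by Hoeffding's lemma, and it equals $\lambda^2\theta^*(1-\theta^*)/2+O(\lambda^3)$. This gives both values of $\lambda$. $\square$

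We also need to control the estimates. When a test reaches its second half, regard its remaining $m$ rewards as drawn in advance. Given the past, their average is unbiased with variance at most $1/(4m)$. At most $n/m+1$ of the tests begun in a period of $n$ rounds get this far. Let $Z$ be the largest error among these averages and at most two other averages of $m$ fresh rewards. Then
$$E(Z^2)\le\frac{n/m+3}{4m}=o(\delta^2).\tag{1}$$

The lower bounds use independent Bernoulli rewards whose means may depend on time. Under $P$, the arms of a set $D$ with $|D|\ge K-1$ all have constant mean $\theta_0$, where $\theta_0(1-\theta_0)\to\sigma^2>0$. For $j\in D$, the law $P_j$ is obtained by raising the mean of arm $j$ by $\delta f_t$ at each time $t$. Here $0\le f_t\le F$ for a fixed $F$. Let
$$H_t=\frac1{2n}\sum_{s=1}^tf_s^2\,1_{\{I_s\in D\}}.$$

**Lemma 2** *Fix $r\geq1$. Let a variable $Y\in[0,1]$ and a set $B$ of at most $r$ arms be determined by the first $t$ rounds and the choice of $I_{t+1}$. Then, uniformly in the algorithm, $t$, $Y$ and $B$,*
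$$\frac1K\sum_{j\in D}E_j\big(Y1_{\{j\notin B\}}\big)\ge E\big(Ye^{-H_t}\big)-o(1).$$

*Proof.* Let $L_j$ be the likelihood ratio of $P_j$ to $P$ for this history, and let $\Lambda=K^{-1}\sum_{j\in D}\ln L_j$. Under $P$, a round $s$ with $I_s\in D$ adds to $\Lambda$ a term of conditional mean
$$-(1+o(1))\frac{\delta^2f_s^2}{2\sigma^2K}=-(1+o(1))\frac{f_s^2}{2n}$$
and conditional variance $O(1/(Kn))$. Other rounds add nothing. Hence $E|\Lambda+H_t|\to0$.

Let $\Lambda^+=\max_j(\ln L_j)^+$. Since $E(L_j)=1$, Jensen's inequality gives $E(\Lambda^+)\le\ln(1+K)$. Summing the tangent inequality $L_j\ge e^{-H_t}(1+H_t+\ln L_j)$ over $j\in D\setminus B$, we get
$$\frac1K\sum_{j\in D\setminus B}L_j\ge e^{-H_t}-|\Lambda+H_t|-\frac{(r+1)(1+H_t)+r\Lambda^+}{K}.$$
Multiply by $Y$, take expectations and use $H_t\le F^2/2$. $\square$

## 4 Known best mean

### 4.1 Two-target algorithm

Fix $\theta^*\in(0,1)$ and let $\alpha=\sqrt{x_0/2}$. The algorithm performs successive tests at level $\theta^*-\alpha\delta$, which is the first target. An arm is *accepted* if it passes and its estimate is at least $\theta^*-\varepsilon\delta$, which is the second target. The first accepted arm is played until time $n$.

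### 4.2 Regret analysis

**Proposition 1** *For fixed $\theta^*\in(0,1)$, in the infinite-armed model and hence also with $K$ arms of best mean $\theta^*$, this algorithm satisfies:*
$$\limsup_{h\to+\infty}\ \limsup_{K,\,n/K\to+\infty}\frac{\sup E(R_n)}{\sqrt{\theta^*(1-\theta^*)Kn}}\le\kappa.$$

*Proof.* Extend the tests to an infinite i.i.d. sequence, and let $q$ be the probability of acceptance. For a given arm, meeting each target is an increasing event of its $2m$ independent rewards. By Harris's inequality, the two events are positively correlated. If the mean is at least $\theta^*$, the second event has probability at least $1-1/(4m\varepsilon^2\delta^2)\to1$. By Lemma 1(iii),
$$q\ge(1-o(1))\frac{2\alpha\delta h}{\sigma^2K}=(1-o(1))\frac{2\alpha h}{n\delta}.\tag{2}$$

Let $A$ be the index of the first accepted test, $t_j$ the total duration of the first $j$ tests, and $T=t_{A-1}$. Let $J$ be the number of tests that the algorithm begins within the horizon. Each is accepted with conditional probability $q$, so that
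$$qE(J)=P(T<n).$$
The accepted arm has mean at least $\theta^*-\varepsilon\delta-Z$. Using Lemma 1(i), we obtain
$$E(R_n)\le\alpha\delta\big(E(T\wedge n)+2m\big)+\frac{h+2}{q}P(T<n)+n\big(\varepsilon\delta+E(Z)\big).\tag{3}$$

We now show that $T$ is nearly exponential, whatever the law of the arms. If $q<1$, choose $x>0$ such that $E(e^{xt_1/n}1_{\{A>1\}})=1$. Then $e^{xt_j/n}1_{\{A>j\}}$ is a martingale of mean 1. Stop it at the first $j$ with $t_j\ge t$. This index is bounded and the overshoot is at most $2m$, so for all $t>0$,
$$e^{-x(t+2m)/n}\le P(T\ge t)\le e^{-xt/n}.$$
It follows that
$$E(T\wedge n)\le n\,\frac{1-e^{-x}}x,\qquad P(T<n)\le\Big(1+\frac{2m}n\Big)(1-e^{-x}).$$
If $q=1$, these two bounds hold with $x=+\infty$. By (1), (2) and (3),
$$\frac{E(R_n)}{n\delta}\le\frac{1+2\varepsilon+o(1)}{2\alpha}\Big(1+\frac{x_0}x\Big)(1-e^{-x})+\varepsilon+o(1).$$

The instance now enters only through $x$. The derivative of $(1+x_0/x)(1-e^{-x})$ has the sign of
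$$1-x_0\,\frac{e^x-1-x}{x^2},$$
which is decreasing and vanishes at $x_0$. The maximum is therefore attained at $x_0$. The result follows from $(1-e^{-x_0})/\alpha=\kappa$. $\square$

### 4.3 Lower bound

**Theorem 1** *Fix $\theta^*\in(0,1)$. For any algorithm that knows $\theta^*$, over $K$-armed Bernoulli instances of best mean $\theta^*$ and hence also in the infinite-armed model,*
$$\liminf_{K,\,n/K\to+\infty}\frac{\sup E(R_n)}{\sqrt{\theta^*(1-\theta^*)Kn}}\ge\kappa.$$

*Proof.* Apply Lemma 2 with all arms in $D$, $f_t=\sqrt{2x_0}$, $\theta_0=\theta^*-\delta\sqrt{2x_0}$, $Y=1$ and $B=\{I_{t+1}\}$. Each $P_j$ has best mean $\theta^*$, and $H_t=x_0t/n$. Therefore
$$\frac1K\sum_jE_j(R_n)\ge\delta\sqrt{2x_0}\sum_{t=0}^{n-1}\big(e^{-x_0t/n}-o(1)\big)=(\kappa-o(1))\,n\delta.\qquad\square$$

## 5 Unknown best mean

### 5.1 Two-target algorithm

Now $\sigma=1/2$. Let $N=5\lceil n\delta/(5h)\rceil$, so that $N\sim n\delta/h$.

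Two changes are needed. The level can no longer be set from $\theta^*$, so we choose it such that $N$ tests would fill the horizon. Moreover, an arm that passes need not be the best, so we require a minimum number of tests before exploiting. The algorithm has four phases.

1. **Warm-up.** Do the following twice, independently. Run the algorithm MOSS [1] for $\lceil\varepsilon n\rceil$ rounds, select the arm played in a uniformly random round, and estimate its mean from $m$ further plays. Let $a_0$ be the larger of the two estimates.

2. **Calibration.** Let $N'=\lceil\varepsilon^6N\rceil$. For $i=0,1,\ldots,h^3+2h$, try to complete $N'$ tests at level $a_0+i\varepsilon\delta$ within $nN'/N$ rounds. Stop at the first successful attempt and call its level $b$. If no attempt succeeds, $b$ is the last level.

3. **Search.** After $j$ tests of this phase, let $t_j$ be their total duration and $\ell_j=t_j/n-j/N$ the *lag*. Let $a_j$ be the largest of $a_0$ and the estimates that they have returned. The next level is
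$$c_{j+1}=\begin{cases}a_j\vee b&\text{if }\ell_j\ge0,\\ a_j\vee(b-\varepsilon\delta)&\text{if }\ell_j<0.\end{cases}$$
The search ends as soon as the two targets
$$j\ge2N/5,\qquad a_j\ge b-\varepsilon\delta$$
are both met, or when $j=N$, or when $t_j\ge n$. Let $J$ be its number of tests.

4. **Exploitation.** Play the arm with estimate $a_J$.

The only property of MOSS that we use is that its regret over $n'\ge K$ rounds is at most $49\sqrt{Kn'}$, for rewards in $[0,1]$.

### 5.2 Regret analysis

The analysis reduces to a deterministic inequality. Let
$$V=\frac9{10}+\frac34e^{-5/3}=1.0416\ldots$$

**Lemma 3** *Let $2/5\le U\le1$, let $\gamma\ge0$ be non-increasing on $[0,U]$, and let $G(u)=\exp(-2\int_0^u\gamma)$. Then*
$$\frac25+\int_{2/5}^UG+\int_0^UG\gamma+(1-U)G(U)\gamma(U)\le V.$$

*Proof.* Define $z$ by $G(U)=e^{-zU}$. Since $\gamma$ is non-increasing, $G(u)\le e^{-zu}$ on $[0,U]$ and $\gamma(U)\le z/2$. The left-hand side is thus at most
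$$F(U)=\frac25+\int_{2/5}^Ue^{-zu}du+\frac{1-e^{-zU}}2+\frac{(1-U)ze^{-zU}}2.$$
For fixed $z$, we have $F'(U)=e^{-zU}(1-(1-U)z^2/2)$. Its sign can only change from negative to positive, so it suffices to consider the endpoints. First,
$$F(2/5)=\frac9{10}+e^{-2z/5}\Big(\frac{3z}{10}-\frac12\Big)\le V,$$
the maximum being at $z=25/6$. Next, put $v=e^{-2z/5}$ and bound the convex integrand by its chord:
$$F(1)\le0.9+0.3v-0.2v^{5/2}\le0.9+0.18\,(0.6)^{2/3}<1.03.\qquad\square$$

**Proposition 2** *Over all $K$-armed instances with i.i.d. rewards in $[0,1]$, the algorithm of Section 5.1 satisfies:*
$$\limsup_{h\to+\infty}\ \limsup_{K,\,n/K\to+\infty}\frac{\sup E(R_n)}{\sqrt{Kn}}\le\frac V2<0.521.$$

*Proof.* Fix $h$, and take $K$ and $n/K$ sufficiently large. The constants in $O(\cdot)$ are absolute. Additional rounds cannot decrease the expected regret, so we let the last two phases together last $n\vee t_J$ rounds. Let $Z$ be the largest error of the estimates in the warm-up and the search. It satisfies (1).

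*The first two phases.* Let $\Delta_1,\Delta_2$ be the gaps to $\theta^*$ of the two arms selected in the warm-up. They are i.i.d., with $E(\Delta_1)\le98\delta/\sqrt\varepsilon$. By Markov's inequality,
$$E\big((\Delta_1\wedge\Delta_2)^2\big)=\int_0^\infty2xP(\Delta_1>x)^2dx\le2E(\Delta_1)^2.$$
Hence $\Gamma=(\theta^*-a_0)^+/\delta$ satisfies $E(\Gamma^2)=O(1/\varepsilon)$.

The warm-up has expected regret $O(\sqrt\varepsilon)n\delta$. By Lemma 1(i), each of the $O(\varepsilon^{-3})$ calibration attempts has regret $O(\varepsilon^6(1+\Gamma))n\delta$. The two phases therefore cost $O(\sqrt\varepsilon)n\delta$ in expectation.

Let $\tau_j=t_j-t_{j-1}$. By Lemma 1(i) and optional stopping, the expected regret of the last two phases is at most $n\delta E(Q)$, where
$$n\delta\,Q=(h+2)J+\sum_{j=1}^J(\theta^*-c_j)\tau_j+(n-t_J)^+(\theta^*-a_J+Z).\tag{4}$$

*A good event.* Write the mean duration of a test at level $c$ as $nd(c)/N$. The total duration of $N'$ such tests has mean $d(c)nN'/N$, and variance at most $2m$ times this mean. By Chebyshev's inequality, with probability tending to 1, all calibration attempts satisfy:
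$$d(c)\le1+\varepsilon^3\ \text{ if the attempt succeeds},\qquad d(c)\ge1-\varepsilon^3\ \text{ otherwise}.\tag{5}$$
During the search,
$$\ell_j=M_j+\frac1N\sum_{i=1}^j(d(c_i)-1),\tag{6}$$
where $M$ is a martingale with $E(M_J^2)\le2m(n+2m)/n^2\to0$.

Let $\mathcal E$ be the event that (5) holds, $\Gamma\le h^2$, $Z\le\varepsilon\delta$ and $\max_{j\le J}|M_j|\le\varepsilon^3$. By the inequalities of Markov and Doob, $P(\mathcal E^c)=O(\varepsilon^3)$. Since $c_j\geq a_0$ and $a_J\ge a_0$, we always have $Q\le O(1+\Gamma+Z/\delta)$. The Cauchy–Schwarz inequality gives
$$E(Q1_{\mathcal E^c})\le O(\varepsilon).\tag{7}$$

*The lag.* Assume that $\mathcal E$ holds. Then $d(b)\le1+\varepsilon^3$. If an attempt succeeded, this is (5). Otherwise $b\ge\theta^*+2\delta$, and Lemma 1(ii) gives $d(b)\le1$.

Every test that follows a non-negative lag has level at least $b$, and one test increases the lag by at most $2m/n$. Applying (6) from the last time the lag became non-negative, we get
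$$\ell_j\le\frac{2m}n+3\varepsilon^3\le4\varepsilon^3\qquad(j\le J).\tag{8}$$
In particular $J\ge2N/5$, even when the search ends because $t_J\ge n$.

Suppose that $a_J<b-\varepsilon\delta$. Then the calibration attempt at level $b-\varepsilon\delta$ was made and did not succeed, and every test that follows a negative lag has this level. The same argument gives $\ell_J\ge-1/N-3\varepsilon^3\ge-4\varepsilon^3$. The search has ended with $J=N$ or $t_J\ge n$, so $n-t_J\le4\varepsilon^3n$. In this case the last term of (4) is at most $O(\varepsilon)n\delta$.

*A pathwise bound.* Define the non-increasing sequence
$$g_j=\frac{(\theta^*-a_{j-1}\vee b)^+}{\delta}\le\Gamma.$$
We have $\theta^*-c_j\le\delta(g_j+\varepsilon)$. If $a_J\ge b-\varepsilon\delta$, we also have $\theta^*-a_J\le\delta(g_{J+1}+\varepsilon)$. Thus, whatever the value of $a_J$, on $\mathcal E$,
$$Q\le\frac JN+\sum_{j=1}^Jg_j\frac{\tau_j}n+\Big(1-\frac{t_J}n\Big)g_{J+1}+O(\varepsilon).$$
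Replace $\tau_j/n$ by $1/N$ and $t_J/n$ by $J/N$. Summation by parts shows that this lowers the right-hand side by $\sum_{j\le J}(g_j-g_{j+1})\ell_j$, which is at most $4\varepsilon$ by (8). Hence, on $\mathcal E$,
$$Q\le\frac JN+\frac1N\sum_{j=1}^Jg_j+\Big(1-\frac JN\Big)g_{J+1}+O(\varepsilon).\tag{9}$$

*Finding a best arm.* Let $\gamma_j=(1-\varepsilon)(g_j\wedge h^2)$. By Lemma 1(iii), given the past, test $j$ draws a best arm and passes with probability at least
$$\frac{1-e^{-8h\delta g_j}}K\ge\frac{8h\delta\gamma_j}K\ge\frac{2\gamma_j}N,$$
where we have used $\delta\to0$ and $K=4n\delta^2$. With auxiliary randomness, *mark* some of these tests, in such a way that test $j$ is marked with conditional probability exactly $1-e^{-2\gamma_j/N}$. Let $A$ be the index of the first marked test, with $A=+\infty$ if there is none.

If $A$ is finite, then $g_A>0$ and so $\theta^*>b$. On $\mathcal E$, it follows that $a_A\ge\theta^*-\varepsilon\delta\ge b-\varepsilon\delta$. Therefore $J\le A\vee(2N/5)$, and $g_j\le\varepsilon$ for $j>A$. By (9), on $\mathcal E$,
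$$Q\le\frac{\Psi}{1-\varepsilon}+O(\varepsilon),\tag{10}$$
where
$$\Psi=\Big(\frac25\vee\frac{J\wedge A}N\Big)+\frac1N\sum_{j=1}^{J\wedge A}\gamma_j+1_{\{A>J\ge2N/5\}}\Big(1-\frac JN\Big)\gamma_{J+1}.$$

The non-negative variable $\Psi$ depends only on $A$ and the history before test $A$. These can be generated as follows. First run the algorithm with each test of the search drawn from its law given the past and given that it is unmarked. Denote the length of this search by $UN$ and its sequence by $(\gamma_j)$. Then draw an independent exponential variable $\xi$ of mean 1, and let $A$ be the first $j\le UN$ such that $\frac2N\sum_{i\le j}\gamma_i\ge\xi$.

Condition on this auxiliary run. Let $\gamma(u)=\gamma_{\lceil Nu\rceil}$, and let $S$ be the first $u\le U$ such that $2\int_0^u\gamma\ge\xi$, with $S=+\infty$ if there is none. Then $A=\lceil NS\rceil$, and $P(S>u)=G(u)$ for $u\le U$, in the notation of Lemma 3.

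Replacing $A/N$ by $S$, and the sum by an integral, changes $\Psi$ by at most $(1+h^2)/N$. If $U\ge2/5$, the expectation of the result is at most the left-hand side of Lemma 3. If $U<2/5$, it is at most $2/5+1/2$. Hence $E(\Psi)\le V+o(1)$.

Together with (7), (10) and the cost of the first two phases, this gives
$$E(R_n)\le\big(V+O(\sqrt\varepsilon)\big)n\delta,$$
uniformly over instances. Since $n\delta=\sqrt{Kn}/2$, the proof is complete. $\square$

### 5.3 Lower bound

Theorem 1 with $\theta^*=1/2$ applies in particular to algorithms that do not know $\theta^*$. Since $\kappa/2>0.451$, we obtain:

**Corollary 1** *When $K$ and $n/K$ are sufficiently large, the minimax regret of the $K$-armed bandit with i.i.d. rewards in $[0,1]$ and known horizon $n$ lies between $0.451\sqrt{Kn}$ and $0.521\sqrt{Kn}$.*

## 6 Adversarial rewards

An oblivious adversary fixes a table of rewards $x_{i,t}\in[0,1]$ in advance. The regret is
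$$R_n^{\rm adv}=\max_i\sum_{t=1}^nx_{i,t}-\sum_{t=1}^nX_t.$$
For i.i.d. rewards, the expectations of $R_n^{\rm adv}$ and $R_n$ differ by at most $\sqrt{(n/2)\ln K}=o(\sqrt{Kn})$. The gap that we prove is therefore not caused by the change of definition.

The adversary uses two kinds of instances. In the first, one arm has an advantage that grows with time. In the second, two arms have this advantage, and one of them later triples it. An algorithm that has found one good arm must then choose between paying for further search and risking the loss of a better arm.

The following control problem describes this choice. The variable $z$ stands for $\sqrt{1-t/n}$. Let $k(z)=3$ for $z\le3/5$ and $k(z)=1$ for $z>3/5$. For a measurable function $s:[0,1]\to[0,1]$, define
$$w(z)=\frac15\exp\Big(-\int_z^1\frac{k(y)^2s(y)}y\,dy\Big),\qquad\Phi(s)=2\int_0^1\big(s+w(k-1+s)\big)dz.$$
Let $\Phi_*(\zeta)$ be the infimum of $\Phi(s)$ over those $s$ equal to 1 on $(\zeta,1]$. This function is bounded and non-increasing.

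**Lemma 4** *We have $\int_0^1\Phi_*(\zeta)\,d\zeta>1.257$.*

*Proof.* Let
$$\varphi(w)=\begin{cases}4w&\text{if }w\le1/17,\\ 2+\frac35w-\frac95(17w)^{-1/9}&\text{if }w\ge1/17.\end{cases}$$
This function is concave and continuously differentiable, and direct computation gives
$$\varphi(w)\le4w,\qquad\varphi'(w)\le4,\qquad\varphi(w)+9w\varphi'(w)\le2+6w.$$
Note that $w'=k^2sw/z$ almost everywhere. For $z<3/5$,
$$\frac d{dz}\big(z\varphi(w)\big)=\varphi+9sw\varphi'\le(1-s)4w+s(2+6w)=2\big(s+w(2+s)\big).$$
For $z>3/5$, since $w\le1/5$,
$$\frac d{dz}\Big(\frac35\varphi(w)\Big)\le4sw\le2(s+ws).$$
Hence the part of $\Phi(s)$ on $[0,\zeta]$ is at least $(\zeta\wedge\frac35)\varphi(w(\zeta))$.

If $s=1$ on $(\zeta,1]$, then $w=w_1$ on $[\zeta,1]$, where $w_1(z)=z/5$ for $z\ge0.6$ and $w_1(z)=0.12\,(z/0.6)^9$ for $z\le0.6$. Integrating over $\zeta$, we get
$$\int_0^1\Phi_*\ge2\int_0^1z(1+kw_1)\,dz+0.6\int_{0.6}^1\varphi(w_1)\,dz+\int_0^{0.6}z\varphi(w_1)\,dz.$$
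The first term equals
$$1+\frac2{15}(1-0.6^3)+\frac6{55}\,0.6^3>1.128.$$
The second equals
$$0.6\Big(0.8384-2.025\cdot3.4^{-1/9}\big(1-0.6^{8/9}\big)\Big)>0.1159.$$
By concavity, the third is at least $\frac{0.36}{11}\varphi(0.12)>0.0133$. $\square$

**Theorem 2** *For any algorithm with known horizon, over all fixed tables of rewards in $\{0,1\}$,*
$$\liminf_{K,\,n/K\to+\infty}\frac{\sup E(R_n^{\rm adv})}{\sqrt{Kn}}>0.523.$$

*Proof.* Fix a small $\eta>0$ and an integer $r$. Let $z_t=\sqrt{1-t/n}$, $k_t=k(z_t)$, and $f_t=1/z_t$ if $z_t\ge\eta$, with $f_t=0$ otherwise.

We draw the entries of the table as independent Bernoulli variables. Under $P_i$, arm $i$ has mean $1/2+\delta f_t$ at time $t$ and all other arms have mean $1/2$. Under $P_{ij}$, with $j\ne i$, the mean of arm $j$ is also raised, to $1/2+\delta k_tf_t$.

Let $\rho_1$ be the expected regret relative to arm $i$ under $P_i$, averaged over $i$. Let $\rho_2$ be the expected regret relative to arm $j$ under $P_{ij}$, averaged over $i\ne j$. Both are at most $\sup E(R_n^{\rm adv})$.

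From now on, $P$ and $E$ refer to $P_i$ with $i$ uniform. With $s_t=1_{\{I_t\ne i\}}$, we have
$$\rho_1=\delta\sum_tf_tE(s_t).$$
Under $P_{ij}$, the gap at time $t$ is $\delta f_t(k_t-1+s_t)1_{\{I_t\ne j\}}$. Apply Lemma 2 to $P_i$ and $(P_{ij})_{j\neq i}$, with $B=\{I_t\}$ and $Y=(k_t-1+s_t)/3$. This gives
$$\rho_2\ge\delta\sum_tf_t\,E\Big((k_t-1+s_t)\exp\Big(-\frac1{2n}\sum_{u<t}k_u^2f_u^2s_u\Big)\Big)-o(n\delta).$$

Set $s(z)=s_t$ on $[z_t,z_{t-1})$. On $[\eta,1]$, the weights $f_t/n$ and $f_t^2/(2n)$ become $2\,dz$ and $dz/z$, with errors that vanish uniformly in $s$. Denoting by $\Phi_\eta$ the part of $\Phi$ on $[\eta,1]$, we obtain
$$\frac{\rho_1+\rho_2/5}{n\delta}\ge E(\Phi_\eta(s))-o(1).\tag{11}$$

It remains to use the time needed to find arm $i$. Let $T$ be the first time at which this arm has been played more than $n/r$ times. Put $\zeta=z_T$, with $\zeta=0$ if there is no such time. Apply Lemma 2 to the instance in which all means equal $1/2$ and to $(P_i)_i$, taking for $B$ the set of arms played more than $n/r$ times by time $t$. Since $H_t\le-\ln z_t+o(1)$, we get, uniformly in $z\in[0,1]$,
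$$P(\zeta<z)\ge z-o(1).$$
As $\Phi_*$ is bounded and non-increasing, it follows that
$$E(\Phi_*(\zeta))\ge\int_0^1\Phi_*-o(1).\tag{12}$$

Setting $s=1$ on $(\zeta,1]$ alters at most $n/r+1$ rounds. This changes $\Phi_\eta(s)$ by at most $C_\eta/r+o(1)$, where $C_\eta$ depends only on $\eta$. Moreover, $\Phi_\eta\ge\Phi-4\eta$. By (11), (12) and Lemma 4,
$$\frac65\cdot\frac{\sup E(R_n^{\rm adv})}{n\delta}\ge1.257-4\eta-\frac{C_\eta}r-o(1).$$
Let $r\to+\infty$ and then $\eta\to0$. Since $n\delta=\sqrt{Kn}/2$, the lower limit in the theorem is at least $1.257/2.4>0.523$. $\square$

**Corollary 2** *For rewards in $[0,1]$ and a known horizon, the lower limit of the ratio of the oblivious adversarial minimax regret to the stochastic minimax regret, as $K$ and $n/K$ tend to infinity, is strictly larger than 1.*

This follows from Theorem 2 and Proposition 2.

## 7 Conclusion

With many arms and a known best mean, testing one random arm at a time against two targets is asymptotically minimax. The reason is that, to first order, the regret bound depends on the instance only through the rate at which the search ends. When the best mean is unknown, the same approach comes within 16% of the minimax regret, which is enough to separate stochastic from adversarial rewards.

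We have not determined the constant when the best mean is unknown, nor shown that the normalized minimax regret converges in that case. The gap proved in Corollary 2 is small, and neither of the two constructions behind it has been fully optimized. All our results assume a known horizon.
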